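# CONDITIONAL DISTRIBUTION FUNCTION ESTIMATION UNDER COVARIATE-DEPENDENT CENSORING: THE COST OF EACH CENSORING DATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(x,y)$ be the conditional distribution function of a continuous, right-censored lifetime given a covariate $x\in[0,1]^d$. We estimate $F$ in integrated squared risk on a time window, and assume anisotropic Besov regularity $(\alpha_1,\alpha_2)$ on this window only. Censoring is independent of the lifetime given the covariate, the design density is bounded above and below, and the probability of remaining under observation is bounded below. Suppose that, up to the end of the window, censoring occurs only at $T$ known dates preceding it, with hazards that are Hölder in $x$ of known orders $\beta_1,\dots,\beta_T\in(0,1]$. We prove that the minimax rate is exactly $n^{-2\bar\beta/d}$, where $\bar\beta$ is the smallest harmonic mean of $\beta_0=\alpha_1d/(2\alpha_1+d)$ and a subfamily of the $\beta_l$. We also obtain minimax exponents for censoring in continuous time. In particular, if the window starts at time zero, the censoring law is otherwise unrestricted, $d\le2$ and $\alpha_2>1/2$, then the regression exponent is preserved if and only if $\alpha_2\ge 1/2+d/(4\alpha_1)$.

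**AMS subject classification.** 62N02, 62G05, 62C20.

**Keywords.** Censored data. Conditional distribution function. Minimax lower bound. Moment matching.

## 1. Introduction

Let $(X_i,Y_i,C_i)_{1\le i\le n}$ be independent copies of a covariate $X\in[0,1]^d$, a lifetime $Y>0$ and a censoring time $C\in(0,\infty]$. The data are
$$(X_i,Z_i,\delta_i)_{1\le i\le n},\qquad Z_i=\min(Y_i,C_i),\quad \delta_i=\mathbb 1_{\{Y_i\le C_i\}}.$$
The target is $F(x,y)=\mathbb P(Y\le y\mid X=x)$ on a set $A=[0,1]^d\times[a,\tau]$.

For $d=1$, Brunel, Comte and Lacour (2008) obtain the optimal rate $n^{-2\alpha_1/(2\alpha_1+1)}$ when $F$ has regularity $\alpha_1>1/2$ in $x$ and $\alpha_2>1$ in $y$. They extend their risk bound to the case where $C$ is independent of $(X,Y)$. Their result requires no regularity of $F$ before time $a$, although subjects may die or be censored during that period. Also, $\alpha_2$ does not appear in their rate. We determine how far these two properties extend when $C$ may depend on $X$.

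Our main model has $T$ censoring dates before the window, as when subjects can leave a study only at scheduled visits. The probability of leaving at the $l$th date is $\beta_l$-Hölder in $x$, with $\beta_l\le1$. Under the conditional independence and boundedness assumptions of Section 2.1, the minimax rate is $n^{-2\bar\beta/d}$, with no logarithmic factor, where
$$\bar\beta=\min_{J\subset\{1,\dots,T\}}\ \frac{1+|J|}{1/\beta_0+\sum_{l\in J}1/\beta_l},\qquad \beta_0=\frac{\alpha_1d}{2\alpha_1+d}.\tag{1}$$
The regression rate $n^{-2\beta_0/d}$ is therefore preserved exactly when every $\beta_l\ge\beta_0$. If the $\beta_l$ share a smaller value, each additional date strictly lowers the exponent. The optimal estimator matches a subject with one close neighbour per date. The lower bound shows that groups which lack a neighbour for one of the rough dates can be made almost uninformative.

The same construction applies when the window starts at zero and the censoring law has no regularity at all. There it shows that $\alpha_2$ enters the exponent when $1/2<\alpha_2<1/2+d/(4\alpha_1)$. We match this exponent by an upper bound, in particular for all $d\le2$.

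The closest earlier results concern heterogeneous treatment effects, where selection takes place once. For $T=1$, the exponent (1) and the threshold $\beta_0$ are those of Gao and Han (2020). They obtain them up to logarithms, for regularities at most one, by keeping well-matched pairs, and our estimator extends this idea. Kennedy et al. (2024) treat general nuisance regularities at a point, building on Robins et al. (2009), and Liu and Neykov (2026) treat global risks. Hou and Li (2026) show that the regularity of the design matters in that problem. Our lower bound shows that the pair rate is unattainable with two or more dates of equal regularity below $\beta_0$, even when the design is known and uniform. To our knowledge, formula (1) for $T\ge2$ and the threshold on $\alpha_2$ are new.

Several other ideas are borrowed. Robins and Ritov (1997) showed that a rough selection probability can hide a bias by correlating with a rough regression. Priors with matched moments are used by Lepski et al. (1999), by Wu and Yang (2019), who hide mass at zero in this way, and by Aronow and Lopatto (2026) for variance estimation under a rough design. Our addition is a cascade of such priors, with one spatial scale per date. The estimator of Section 3 is a smoothed version of the local Kaplan–Meier estimator of Beran (1981), studied by Dabrowska (1989).

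Section 2 treats finitely many dates, with the upper bound in Section 2.3 and the lower bound in Section 2.4. Section 3 deals with continuous time. Section 4 gives examples, and Section 5 contains the proofs.

## 2. Finitely many censoring dates

### 2.1. Assumptions

Let $A_1=[0,1]^d$, $A_2=[a,\tau]$ with $0\le a<\tau$, and $A=A_1\times A_2$. We write $\|\cdot\|_A$ for the norm of $L^2(A)$ and $|x-x'|$ for the supremum distance on $A_1$. A *dyadic* number is one of $1,1/2,1/4,\dots$

Fix $\alpha_1,\alpha_2>0$ and an integer $r>\max(\alpha_1,\alpha_2)$. Let $\Delta^r_{i,z}$ be the $r$th difference with step $z$ in coordinate $i$. The anisotropic Besov norm is
$$\|F\|_{B^{\boldsymbol\alpha}_{2,\infty}(A)}=\|F\|_A+\sum_{i=1}^d\sup_{z>0}\frac{\|\Delta^r_{i,z}F\|}{z^{\alpha_1}}+\sup_{z>0}\frac{\|\Delta^r_{d+1,z}F\|}{z^{\alpha_2}}.$$
Each $L^2$ norm is taken over the points where the difference involves only values on $A$.

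Put $S=1-F$ and $\bar G(x,t)=\mathbb P(C>t\mid X=x)$. Fix $0<f_0\le1\le f_1$, $c_0\in(0,1)$ and $L>0$. Let $\mathcal P$ be the set of laws satisfying:

- **[A1]** $X$ has a density $f_X$ on $A_1$, with $f_0\le f_X\le f_1$.
- **[A2]** $Y$ and $C$ are independent given $X$. For all $x$, $F(x,\cdot)$ is continuous and $S(x,\tau)\bar G(x,\tau)\ge c_0$.
- **[A3]** $\|F\|_{B^{\boldsymbol\alpha}_{2,\infty}(A)}\le L$.

Given $0<t_1<\dots<t_T\le\tau$ and $\boldsymbol\beta\in(0,1]^T$, let $\mathcal P(\boldsymbol\beta)\subset\mathcal P$ be defined by one more condition:

- **[A4]** On $[0,\tau]$, $C$ takes only the values $t_1,\dots,t_T$. The functions $g_l(x)=\mathbb P(C>t_l\mid C\ge t_l,X=x)$ satisfy $|g_l(x)-g_l(x')|\le L|x-x'|^{\beta_l}$.

The minimax risk over a class $\mathcal Q$ is $\mathcal R_n(\mathcal Q)=\inf_{\hat F}\sup_{\mathcal Q}\mathbb E\|\hat F-F\|_A^2$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on fixed parameters. All bounds are for $n$ large enough.

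Set $\varepsilon_n=n^{-\bar\beta/d}$. Since $d/\beta_0=2+d/\alpha_1$, definition (1) is equivalent to
$$n\,\varepsilon_n^{2+d/\alpha_1}\prod_{l=1}^T\min\big(1,\,n\varepsilon_n^{d/\beta_l}\big)=1.\tag{2}$$
The $l$th factor is the order of the probability that a subject has a neighbour within distance $\varepsilon_n^{1/\beta_l}$. Each date multiplies the effective sample size by this probability.

### 2.2. Estimation procedure

Let $b_0$ be the largest dyadic number not exceeding $n^{-1/d}$, and let $b_l=\min(b_0,\varepsilon_n^{1/\beta_l})$. Let $h$ be the smallest dyadic number with $h\ge\varepsilon_n^{1/\alpha_1}$. By (2), $h\ge b_0$.

Draw an independent Poisson variable $n'$ with mean $n/2$ and keep the first $n'$ observations. If $n'>n$, the estimator is zero.

Partition $A_1$ into cubic cells $Q$ of side $b_0$. Label the first $T+1$ subjects in $Q$ by $(Q,0),\dots,(Q,T)$. Let $E_Q$ be the event that these subjects exist and that $|X_{Q,l}-X_{Q,0}|\le b_l$ for $1\le l\le T$. Define
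$$D_Q(y)=\mathbb 1_{E_Q}\prod_{l:\,t_l\le y}\mathbb 1_{\{Z_{Q,l}>t_l\}},\qquad N_Q(y)=\mathbb 1_{E_Q}\mathbb 1_{\{Z_{Q,0}>y\}}\prod_{l:\,t_l\le y}\mathbb 1_{\{Z_{Q,l}\ge t_l\}}.$$
We estimate $S$ through the contrast
$$\gamma_n(s)=\sum_Q\int_{A_2}\Big(D_Q(y)\,s^2(X_{Q,0},y)-2N_Q(y)\,s(X_{Q,0},y)\Big)dy .$$

To be precise, partition $A_1$ into cubes $K$ of side $h$. On $K$, let $\varphi$ be a vector basis of the polynomials of degree less than $r$ in each coordinate, orthonormal for the uniform probability on $K$. Put
$$\Gamma_K(y)=\sum_{Q\subset K}D_Q(y)\,\varphi(X_{Q,0})\varphi(X_{Q,0})^\top,\qquad \Upsilon_K(y)=\sum_{Q\subset K}N_Q(y)\,\varphi(X_{Q,0}).$$
For $x\in K$, let $\tilde F(x,y)$ be $1-\varphi(x)^\top\Gamma_K(y)^{-1}\Upsilon_K(y)$, truncated to $[0,1]$. If $\Gamma_K(y)$ is singular, set $\tilde F(x,y)=0$.

### 2.3. Risk bound

**Theorem 1.** *For all dates in $(0,\tau]$ and all $\boldsymbol\beta\in(0,1]^T$,*
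$$\sup_{\mathcal P(\boldsymbol\beta)}\mathbb E\|\tilde F-F\|_A^2\lesssim n^{-2\bar\beta/d}.$$

The estimator does not use $f_X$. It does use the dates, $\alpha_1$ and $\boldsymbol\beta$, so it is not adaptive.

### 2.4. Lower bound

**Theorem 2.** *Assume that $0<t_1<\dots<t_T<a$ and $\boldsymbol\beta\in(0,1]^T$. Then*
$$\mathcal R_n(\mathcal P(\boldsymbol\beta))\gtrsim n^{-2\bar\beta/d}.$$
*This remains true when $f_X$ is any known density satisfying* [A1].

Thus $\tilde F$ is minimax up to a constant when the dates precede the window.

**Remark 1.** For $d\le2$ we have $\beta_0<1$. A date with Lipschitz hazard then costs nothing, so the range $\beta_l\le1$ covers every case in which the rate deteriorates.

## 3. Censoring in continuous time

We now drop [A4], so that $C$ may take any value.

### 3.1. Estimation procedure

Let $m=\lceil c_0^{-1}\log n\rceil$, and let $b$ be the smallest dyadic number with $nf_0b^d\ge16m$. In each cell $Q$ of side $b$, let $\hat S_Q$ be the Kaplan–Meier estimator computed from the first $m$ subjects.

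Take a dyadic $h\asymp n^{-1/(2\alpha_1+d)}$. Let $\Pi_h$ be the orthogonal projection of $L^2(A_1)$ onto the piecewise polynomials of coordinate degree less than $r$ on the cubes of side $h$. Define
$$\check F(\cdot,y)=1-\Pi_h\Big(\sum_Q\hat S_Q(y)\mathbb 1_Q\Big),$$
with $\check F=0$ if some cell has fewer than $m$ subjects.

### 3.2. Risk bounds

For $\beta\in(0,1]$, let $\mathcal P_\beta\subset\mathcal P$ be defined by $\sup_{t\le\tau}|\bar G(x,t)-\bar G(x',t)|\le L|x-x'|^\beta$.

**Theorem 3.** *For all $a\ge0$ and $\beta\in(0,1]$,*
$$\sup_{\mathcal P_\beta}\mathbb E\|\check F-F\|_A^2\lesssim n^{-2\beta_0/d}+(\log n/n)^{2\beta/d}.$$
*If $a>0$, then $\mathcal R_n(\mathcal P_\beta)\gtrsim n^{-2\beta_0/d}+n^{-2\beta/d-\iota}$ for every fixed $\iota>0$.*

Letting $\beta\to0$ shows that no polynomial rate is possible on the whole class $\mathcal P$ when $a>0$. The case $a=0$ is different.

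**Theorem 4.** *Let $a=0$, $\alpha_2>1/2$ and $\beta_*=\alpha_1\big(1-\frac1{2\alpha_2}\big)$. For every fixed $\iota>0$,*
$$\mathcal R_n(\mathcal P)\gtrsim n^{-2\beta_0/d}+n^{-2\beta_*/d-\iota}.$$
*If $\min(\beta_0,\beta_*)<1$, which always holds for $d\le2$, then*
$$\sup_{\mathcal P}\mathbb E\|\check F-F\|_A^2\lesssim n^{-2\beta_0/d}+(\log n/n)^{2\beta_*/d}.$$

The inequality $\beta_*\ge\beta_0$ is equivalent to $\alpha_2\ge1/2+d/(4\alpha_1)$. For $d=1$, the boundary passes through the corner $(1/2,1)$ of the region $\alpha_1>1/2$, $\alpha_2>1$ considered by Brunel et al. (2008). In that region, under [A1]–[A3], conditional independence suffices for their rate when the window starts at zero. It guarantees no polynomial rate when the window starts later.

**Remark 2.** Where both bounds apply, Theorems 3 and 4 give the exact rate above the threshold. At or below it, they give the exact exponent and leave a factor $n^{o(1)}$ undetermined.

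## 4. Examples

- **Example 1.** Take $d=6$, $\alpha_1=3$ and Lipschitz hazards at $T$ dates before the window. The rate is $n^{-(T+1)/(3T+2)}$. The exponent is $1/2$ without censoring, $2/5$ with one date and $3/8$ with two. In continuous time it is $1/3$.
- **Example 2.** Take $d=1$, $\alpha_1=1$ and dates before the window. One date of regularity $1/5$ lowers the exponent from $2/3$ to $1/2$. One date of regularity $1/9$ lowers it to $1/3$. With both dates it is still $1/3$, since only dates with $\beta_l<\bar\beta$ contribute.
- **Example 3.** Take $d=1$, $a=0$, $\alpha_1=1$ and $\alpha_2=2/3$. The exponent is $2/3$ under independent censoring and $1/2$ on $\mathcal P$.

## 5. Proofs

### 5.1. Proof of Theorem 1

We use the following lemma, proved in Section 5.6. For a dyadic $b$ and $q\in\{2,\infty\}$, put
$$\Omega_q(F,b)^2=\sum_Q b^{-d}\int_Q\int_Q\|F(x,\cdot)-F(x',\cdot)\|^2_{L^q(A_2)}\,dx\,dx',$$
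where the sum runs over the cells of side $b$.

**Lemma 1.** *Under* [A3], *$\|F-\Pi_hF\|_A\lesssim h^{\alpha_1}$ for all dyadic $h$. Let $s_2=\alpha_1$ and $s_\infty=\alpha_1(1-1/(2\alpha_2))$. Then $\Omega_q(F,b)\lesssim b^\gamma$ whenever $0<\gamma\le\min(s_q,1)$, except possibly when $\gamma=s_q=1$.*

We may assume that $n'$ observations are always available. This changes the risk by at most $\tau\,\mathbb P(n'>n)$, which is exponentially small. The cells are then independent. Each cell can be generated from an infinite i.i.d. sequence, drawn conditionally on $X\in Q$, and an independent Poisson count with mean of order one. In particular $X_{Q,0}$ is always defined. By [A1],
$$\mathbb P(E_Q\mid X_{Q,0})\asymp p:=\prod_{l=1}^T(b_l/b_0)^d.$$

Fix $y\in A_2$. Let $\mathcal G$ be the $\sigma$-field generated by the counts and the covariates. We have $\mathbb P(Z>t_l\mid X)=g_l(X)\,\mathbb P(Z\ge t_l\mid X)$ and $\bar G(x,y)=\prod_{t_l\le y}g_l(x)$. Hence, on $E_Q$,
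$$c_0^T\le\mathbb E(D_Q\mid\mathcal G)\le1,\qquad \mathbb E(N_Q\mid\mathcal G)=\mathbb E(D_Q\mid\mathcal G)\,S(X_{Q,0},y)\prod_{t_l\le y}\frac{g_l(X_{Q,0})}{g_l(X_{Q,l})}.$$
The last product is $1+O(\varepsilon_n)$, because $g_l\ge c_0$ and $b_l^{\beta_l}\le\varepsilon_n$. Therefore
$$\mathbb E(D_Q\mid X_{Q,0})\asymp p,\qquad \big|\mathbb E\big(N_Q-D_QS(X_{Q,0},y)\mid X_{Q,0}\big)\big|\lesssim p\,\varepsilon_n.\tag{3}$$

Fix a cube $K$ and put $\nu=p(h/b_0)^d$. By (2), $\nu\ge\varepsilon_n^{-2}$. Write $\Pi_hS(\cdot,y)=\varphi^\top\theta$ on $K$, so that $\|\theta\|\le1$. Set
$$B_K=h^{-d}\int_K(S-\Pi_hS)^2(x,y)\,dx,\qquad V=(\Upsilon_K-\Gamma_K\theta)/\nu .$$
The average of the laws of the $X_{Q,0}$, $Q\subset K$, has a density between $f_0/f_1$ and $f_1/f_0$ with respect to the uniform probability on $K$. By (3), the smallest eigenvalue of $\mathbb E\Gamma_K/\nu$ is at least a constant $c>0$, and $\|\mathbb EV\|^2\lesssim B_K+\varepsilon_n^2$.

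The summands in $\Gamma_K$ and $\Upsilon_K$ are independent and bounded, and vanish outside $E_Q$. So each entry of $\Gamma_K/\nu$ and of $V$ has variance $O(1/\nu)$. By Chebyshev's inequality, the smallest eigenvalue of $\Gamma_K/\nu$ is at least $c/2$ outside an event of probability $O(1/\nu)$. When it is, $\|\Gamma_K^{-1}\Upsilon_K-\theta\|\le2\|V\|/c$. Otherwise we use $|\tilde F-F|\le1$. This gives
$$h^{-d}\,\mathbb E\int_K(\tilde F-F)^2(x,y)\,dx\lesssim B_K+\varepsilon_n^2.$$
Multiply by $h^d$, sum over $K$, integrate in $y$ and apply Lemma 1. $\square$

### 5.2. Proof of Theorem 2

Given scales $b_1,\dots,b_k$ and points $(x_i)$, call a *witness* a tuple of distinct indices $(i_0,\dots,i_k)$ such that
$$|x_{i_l}-x_{i_0}|\le(r+2)b_l\qquad\text{for }1\le l\le k.$$
The key lemma, proved in Section 5.3, hides a shift $\omega$ from every small configuration that has no witness.

**Lemma 2.** *Fix integers $k\ge0$ and $M\ge1$, and $u_*\in(0,1)$. There is a constant $\kappa\in(0,1]$ with the following property. Let $K$ be a dyadic cube, and let $b_1,\dots,b_k$ be dyadic numbers not exceeding its side. Then there are two laws $\pi_\omega$, $\omega\in\{0,\kappa\}$, of random functions $(u_l,\eta_l)_{1\le l\le k}$ on $K$ such that:*

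*(i) $u_*\le u_l\le1$ and $|\eta_l|\le1$. The function $\eta_l$ is of class $C^r$, and its derivatives of order $j\le r$ are $O(b_l^{-j})$. The law of $(u_l)_l$ does not depend on $\omega$.*

*(ii) Under each $\pi_\omega$, the restrictions of these functions to sets at mutual distances greater than $(r+2)\max_lb_l$ are independent.*

*(iii) Let $x_1,\dots,x_m\in K$, with $m\le M$, contain no witness. Let $|\lambda_i|\le\lambda\le1$. For each $i$, let $W_i$ be one of*
$$u_l(x_i)e^{\lambda_i\eta_l(x_i)}\quad(1\le l\le k),\qquad \exp\Big\{\lambda_i\Big(\omega+\sum_{l=1}^k\eta_l(x_i)\Big)\Big\}.\tag{4}$$
*Then $\big|\mathbb E_{\pi_\kappa}\prod_iW_i-\mathbb E_{\pi_0}\prod_iW_i\big|\lesssim\lambda^M$.*

*All constants depend only on $k,M,u_*,r$ and $d$.*

Taking $\lambda_i=0$ shows that (4) includes the functions $u_l$ and $1$.

**The family of laws.** Set $g_l=1$ at the dates with $\beta_l\ge\bar\beta$. Renumber the other dates as $t_1<\dots<t_k$, where $k$ may be zero. Take $h$ as in Section 2.2, and let $b_l$ now be the largest dyadic number not exceeding $\varepsilon_n^{1/\beta_l}$. Put $b=\max_lb_l$, with $b=0$ if $k=0$. By (2) and $\beta_l<\bar\beta$, there is $\chi>0$ such that
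$$nh^d\prod_{l=1}^k(nb_l^d)\asymp\varepsilon_n^{-2},\qquad nb^d\le n^{-\chi}.\tag{5}$$
In particular $b\le h$. Fix an integer $M>\max(1/\chi,d/\bar\beta)$, a constant $\mu<1$ close to $1$, and $u_*=\mu^{1/2}$. Put $\lambda=c_1\varepsilon_n$. The constant $c_1\le1$ is chosen last, and the implied constants in the upper estimates below do not depend on it.

On each cube $K$ of side $h$, let $\phi$ be a rescaled copy of a fixed nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Choose $\omega_K\in\{0,\kappa\}$, and draw $(u_l,\eta_l)_l$ on $K$ from $\pi_{\omega_K}$, independently over the cubes. On $K$, put $v_0=\lambda\phi\,\omega_K$ and $v_l=\lambda\phi\,\eta_l$. Define
$$g_l=\mu e^{v_l},\qquad S(\cdot,t_l)=\mu^lu_l\,e^{-v_1-\dots-v_{l-1}},\qquad S(\cdot,y)=\mu^{k+1}e^{v_0}\quad(y\in A_2).$$
Set $S(\cdot,0)=1$ and $S(\cdot,\tau+1)=0$, and interpolate linearly in time. Take $C$ independent of $Y$ given $X$, with $C=\infty$ when it is not one of the dates. Then
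$$\begin{gathered}\mathbb P(Z\ge t_l\mid X=\cdot)=\mu^{2l-1}u_l,\qquad \mathbb P(Z>t_l\mid X=\cdot)=\mu^{2l}u_le^{v_l},\\ \mathbb P(Z>\tau\mid X=\cdot)=\mu^{2k+1}e^{v_0+v_1+\dots+v_k}.\end{gathered}\tag{6}$$
List these quantities chronologically, starting from $1$. For large $n$, each is at most $\mu^{1/4}$ times the previous one. Hence $g_l<1$ and $S$ is nonincreasing, so the law is well defined. Assumption [A2] holds when $\mu$ is close to $1$.

On $A$, the function $F=1-\mu e^{v_0}$ does not depend on $y$, and $\|F\|_A\le(1-\mu)\sqrt\tau$. Since $\phi$ vanishes near the faces of the cubes, the $v_l$ are of class $C^r$ on $A_1$. Therefore
$$|\Delta^r_{i,z}F|\lesssim\lambda\min\big(1,(z/h)^r\big)\lesssim c_1z^{\alpha_1},$$
$$|g_l(x)-g_l(x')|\lesssim\lambda\min\big(1,|x-x'|/b_l\big)\lesssim c_1|x-x'|^{\beta_l}.$$
So all these laws belong to $\mathcal P(\boldsymbol\beta)$ when $1-\mu$ and $c_1$ are small.

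Each subject has one of $2k+2$ *outcomes*: death in one of the $k+1$ intervals before $a$, censoring at one of the $k$ dates, or $Z>\tau$. Given the covariate and the outcome, the law of $(Z,\delta)$ is fixed. We may therefore replace $(Z,\delta)$ by the outcome. The outcome probabilities are the successive differences of the list (6), completed by $1$ and $0$. They are bounded below by a positive constant, and they are linear combinations of the functions (4) with bounded coefficients.

**The Hellinger distance.** Let $P_{\boldsymbol\omega}$ be the law of the sample, averaged over the random functions. Let $\boldsymbol\omega$ and $\boldsymbol\omega'$ differ on one cube $K$ only, and condition on $X_1,\dots,X_n$. The outcomes outside $K$ have the same law in both cases and are independent of those inside.

Join two sample points of $K$ if their distance is at most $(r+2)b$. By (ii), the connected components have independent outcomes. The conditional squared Hellinger distance is thus at most $\sum_IH_I^2$, where $H_I$ is the distance between the two laws of the outcomes in the component $I$. We have two bounds on $H_I$.

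- For every component, $H_I^2\lesssim\lambda^2|I|$. Indeed, by (i) the two priors can be coupled so that the $u_l$ coincide. The outcome probabilities then differ by $O(\lambda)$ and are bounded below. The claim follows from subadditivity over products and joint convexity of the squared distance.
- If $|I|\le M$ and $I$ has no witness, then $H_I^2\lesssim\lambda^M$. Indeed, (iii) gives this bound for the total variation distance.

By [A1] and (5), the expected number of witnesses in $K$ is $O\big(nh^d\prod_l nb_l^d\big)=O(\varepsilon_n^{-2})$. A point in a component of size greater than $M$ has $M$ other points within distance $M(r+2)b$. The expected number of such points is $O\big(n(nb^d)^M\big)=O(1)$. Averaging over the covariates, we get
$$H^2(P_{\boldsymbol\omega},P_{\boldsymbol\omega'})\lesssim\lambda^2(M\varepsilon_n^{-2}+1)+n\lambda^M\lesssim c_1^2+o(1).$$
Fix $c_1$ so that the left-hand side is at most $1$ for large $n$.

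**Conclusion.** The restriction of $F$ to $K\times A_2$ depends only on $\omega_K$. Its two possible values are at squared distance of order $\lambda^2h^d$, and there are $h^{-d}$ cubes. Assouad's lemma in Hellinger form (Tsybakov (2009), Theorem 2.12) gives a risk at least of order $\lambda^2\asymp\varepsilon_n^2$. The density $f_X$ was kept fixed throughout. $\square$

### 5.3. Proof of Lemma 2

The case $k=0$ is trivial, since every point is then a witness. The statement is symmetric in the labels $l$, so we assume $b_1\ge\dots\ge b_k$.

**Splines.** Let $(\psi_{l,j})_j$ be the tensor B-spline basis on $K$ of degree $r+1$ with knots in $b_l\mathbb Z^d$. We call $(l,j)$ a *node* of level $l$. We use the following standard facts (de Boor (2001)).

- The $\psi_{l,j}$ of one level are nonnegative and sum to one. At most $(r+2)^d$ of them are positive at any point.
- They are of class $C^r$, their supports have diameter at most $(r+2)b_l$, and their derivatives of order $i\le r$ are $O(b_l^{-i})$.
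- Each $\psi_{l-1,j}$ is a nonnegative combination of the $\psi_{l,j'}$. So the level-$l$ coefficients of a spline of level $l-1$ are convex combinations of its own coefficients.

**Two polynomials.** Let $\xi$ be uniform on $[u_*^{1/(r+2)^d},1]$, and let $U$ be uniform on $[-1,1]$. By Riesz representation on the polynomials $P$ of degree at most $M$, there are polynomials $\zeta$ and $q_s$ of degree at most $M$ such that
$$\mathbb E[\zeta(\xi)P(\xi)]=P(0),\qquad \mathbb E[q_s(U)P(U)]=\mathbb E[P(U+s)-P(U)].\tag{7}$$
We have $\mathbb Eq_s(U)=0$, and $q_s\to0$ uniformly on $[-1,1]$ as $s\to0$. Choose $\vartheta\in(0,1)$ such that $(1+2\|\zeta\|_\infty)\|q_s\|_\infty\le1/2$ for $|s|\le\vartheta$. Put $\kappa_l=\vartheta^{k-l}$ and $\kappa=\kappa_0$.

**The priors.** Each node carries three variables $(\xi_{l,j},\eta_{l,j},\sigma_{l,j})$. They define the functions
$$u_l(x)=\prod_{j:\,\psi_{l,j}(x)>0}\xi_{l,j},\qquad \eta_l=\sum_j\eta_{l,j}\psi_{l,j},\qquad \sigma_l=\sum_j\sigma_{l,j}\psi_{l,j}.$$
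The auxiliary function $\sigma_l$ passes the shift from one level to the next.

Start from $\sigma_0\equiv\omega$. Given the levels before $l$, expand $\sigma_{l-1}=\sum_js_{l,j}\psi_{l,j}$, so that $|s_{l,j}|\le\kappa_{l-1}$. The *base law* of a node of level $l$ is that of $(\xi,U,\kappa_lU')$, where $U'$ is a copy of $U$ and the three variables are independent. Draw the nodes of level $l$ independently, with density
$$1+\zeta(\xi)\,q_{-s}(\eta)+(1-\zeta(\xi))\,q_{s/\kappa_l}(\sigma/\kappa_l),\qquad s=s_{l,j},\tag{8}$$
with respect to the base law. This density is positive because $|s|$ and $|s|/\kappa_l$ are at most $\vartheta$.

Integrating (8) in $(\eta,\sigma)$ gives $1$ for every $\xi$ and $s$. Hence the $\xi_{l,j}$ are i.i.d. uniform under both priors, and (i) follows.

If $s_{l,j'}$ involves $\sigma_{l-1,j}$, then $\psi_{l-1,j}$ is positive wherever $\psi_{l,j'}$ is. So the set of nodes whose splines are positive at a point $x$ contains every node on which these nodes depend. For points more than $(r+2)b_1$ apart, these sets are disjoint. This proves (ii).

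**Moment identity.** Let $P$ be a polynomial of degree at most $M$, and let $0\le e\le M$ be an integer. Write $\mathbb E^0$ for expectation under the base law. By (7), under the density (8),
$$\mathbb E[\xi^eP(\eta,\sigma)]=\mathbb E^0[\xi^e]\times\begin{cases}\mathbb E^0P(\eta-s,\sigma)&\text{if }e=0,\\ \mathbb E^0P(\eta,\sigma+s)&\text{if }e\ge1.\end{cases}\tag{9}$$

Now consider the product in (iii). Say that $i$ has type $l\ge1$ if $W_i$ contains $u_l$, and type $0$ otherwise. Let $e_{l,j}\le M$ be the number of points of type $l$ at which $\psi_{l,j}$ is positive. Call the node *occupied* if $e_{l,j}\ge1$, and *free* otherwise. Then
$$\prod_iW_i=\Xi\,e^{W},\qquad \Xi=\prod_{l,j}\xi_{l,j}^{e_{l,j}},$$
$$W=\sum_{l\ge1}\ \sum_{i\text{ of type }l}\lambda_i\eta_l(x_i)+\sum_{i\text{ of type }0}\lambda_i\Big(\omega+\sum_l\eta_l(x_i)\Big).$$
We have $|W|\lesssim\lambda$ and $0\le\Xi\le1$. By Taylor's formula, it suffices to show that $\mathbb E_{\pi_\omega}[\Xi W^\nu]$ does not depend on $\omega$ for the integers $0\le\nu\le M$.

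Apply (9) to the nodes of level $k$, then to those of level $k-1$, and so on. Each step replaces variables by affine functions of the variables of the previous level, so the total degree stays at most $M$. We obtain
$$\mathbb E_{\pi_\omega}[\Xi W^\nu]=\mathbb E^0[\Xi]\;\mathbb E^0[\widetilde W^\nu].$$
Here $\widetilde W$ is $W$ evaluated at variables $\tilde\eta_{l,j}$, built from independent base variables $(\eta^0_{l,j},\sigma^0_{l,j})$ by the recursion
$$\tilde\sigma_0\equiv\omega,\qquad \tilde\eta_{l,j}=\eta^0_{l,j}-\tilde s_{l,j}\mathbb 1_{\{e_{l,j}=0\}},\qquad \tilde\sigma_{l,j}=\sigma^0_{l,j}+\tilde s_{l,j}\mathbb 1_{\{e_{l,j}\ge1\}},$$
where the $\tilde s_{l,j}$ are the level-$l$ coefficients of $\tilde\sigma_{l-1}$.

This recursion is affine in $\omega$. To find the slope, put $\rho_0\equiv1$. Obtain $\rho_l$ by expanding $\rho_{l-1}$ at level $l$ and keeping only the occupied nodes. All coefficients are nonnegative, so $0\le\rho_k\le\dots\le\rho_0$. By induction,
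$$\partial_\omega\tilde\sigma_l=\rho_l,\qquad \partial_\omega\tilde\eta_l=-(\rho_{l-1}-\rho_l).$$
At a point of type $l\ge1$, every positive spline of level $l$ belongs to an occupied node, so $\rho_{l-1}-\rho_l$ vanishes there. At a point of type $0$, the sum over $l$ telescopes. Hence
$$\partial_\omega\widetilde W=\sum_{i\text{ of type }0}\lambda_i\,\rho_k(x_i).$$

Suppose that $\rho_k(x_{i_0})>0$ for some $i_0$ of type $0$. Then $\rho_l(x_{i_0})>0$ for every $l$. So for every $l\ge1$, some spline of level $l$ is positive both at $x_{i_0}$ and at a point $x_{i_l}$ of type $l$. The indices $i_0,\dots,i_k$ have different types, so they are distinct and form a witness. This is excluded. Therefore $\widetilde W$ does not depend on $\omega$, which proves (iii). $\square$

### 5.4. Proof of the upper bounds in Theorems 3 and 4

By Chernoff's inequality, a given cell has fewer than $m$ subjects with probability at most $e^{-2m}\le n^{-2}$. There are at most $n$ cells, so this contributes $O(1/n)$ to the risk. Condition on the cell memberships, and assume that every cell has at least $m$ subjects. The $\hat S_Q$ are then independent, and each is based on an i.i.d. sample.

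Write $\mathbb E_Q$ for expectation given $X\in Q$. Define
$$\Lambda_Q(y)=\int_0^y\frac{\mathbb E_Q[\bar G(X,t)F(X,dt)]}{\mathbb E_Q[\bar G(X,t)S(X,t)]},\qquad \Psi_Q=e^{-\Lambda_Q}.$$
The function $\Lambda_Q$ is the cumulative hazard of observed deaths in $Q$. It is continuous, and at most $1/c_0$ on $[0,\tau]$.

Let $Z^*$ be the largest of the $m$ observed times, and let $R(t)$ be the number at risk. By the martingale representation of the Kaplan–Meier estimator (Gill (1980), Section 3.2), the ratio $\hat S_Q(y)/\Psi_Q(y\wedge Z^*)$ has mean one and variance at most
$$\Psi_Q(\tau)^{-2}\int_0^\tau\mathbb E\big[\mathbb 1_{\{R(t)>0\}}/R(t)\big]\Lambda_Q(dt)\lesssim1/m.$$
This representation involves only the law of $(Z,\delta)$, so it does not require $Y$ and $C$ to be independent within the cell. Since $\mathbb P(Z^*\le\tau)\le(1-c_0)^m\le1/n$, we get, for $y\le\tau$,
$$|\mathbb E\hat S_Q(y)-\Psi_Q(y)|\le1/n,\qquad \operatorname{Var}\hat S_Q(y)\lesssim1/m.$$

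We have $\|\Pi_h\mathbb 1_Q\|^2\lesssim b^{2d}/h^d$. The integrated variance of $\check F$ is therefore $O(b^d/(mh^d))=O(1/(nh^d))$. Let $\Psi=\sum_Q\Psi_Q\mathbb 1_Q$. Lemma 1 gives
$$\mathbb E\|\check F-F\|_A^2\lesssim n^{-2\beta_0/d}+\|\Psi-S\|_A^2.\tag{10}$$
It remains to bound the last term. Recall that $b^d\asymp\log n/n$.

**Theorem 3.** For $x,x'\in Q$, we have $\bar G(x',t)=\bar G(x,t)(1+O(b^\beta))$ uniformly in $t\le\tau$. Hence
$$\Lambda_Q(y)=-(1+O(b^\beta))\log\mathbb E_QS(X,y),$$
and so $\|\Psi-S\|_A\lesssim b^\beta+\Omega_2(F,b)$. Apply Lemma 1 with $\gamma=\beta$ if $\beta<\alpha_1$, and with some $\gamma\in(\beta_0,\alpha_1)$ otherwise.

**Theorem 4.** Put $\Lambda=-\log S$ and $J(x,t)=S(x,t)\bar G(x,t)/\mathbb E_Q[S(X,t)\bar G(X,t)]$. Since $\mathbb E_QJ(X,t)=1$, for $x\in Q$ we have
$$\Lambda_Q(y)-\Lambda(x,y)=\mathbb E_Q\int_0^yJ(X,t)\,\big[\Lambda(X,dt)-\Lambda(x,dt)\big].$$
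As a function of $t$, $J$ is a ratio of two monotone functions with values in $[c_0,1]$. Its supremum and total variation are thus bounded. Integration by parts yields
$$|\Psi_Q(y)-S(x,y)|\lesssim\mathbb E_Q\sup_{t\le\tau}|F(X,t)-F(x,t)|.$$
Because $a=0$, this gives $\|\Psi-S\|_A\lesssim\Omega_\infty(F,b)$. Apply Lemma 1 with $\gamma=\beta_*$ if $\beta_*<1$, and with some $\gamma\in(\beta_0,1)$ otherwise. In both theorems, (10) gives the result. $\square$

### 5.5. Proof of the lower bounds in Theorems 3 and 4

**The regression term.** Use the proof of Theorem 2 with $k=0$, $\varepsilon_n=n^{-\beta_0/d}$ and no censoring. This gives the bound $n^{-2\beta_0/d}$ when $a>0$. Let $\Phi$ be a $C^\infty$ distribution function of a law on $[0,1]$. When $a=0$, the same proof applies with $F(x,y)=\Phi(2y/\tau)(1-\mu e^{v_0(x)})$ on $A$.

**Theorem 3.** Only the case $\beta<\beta_0$ remains. Apply Theorem 2 with $T$ dates in $(0,a)$, all $\beta_l=\beta$, and $L$ replaced by $L/T$. This class is contained in $\mathcal P_\beta$, and $\bar\beta\to\beta$ as $T\to\infty$.

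**Theorem 4.** Here we exchange the roles of death and censoring, and place all the dates in a short time interval.

Fix $k\ge1$ and a dyadic $b\asymp n^{-(1+2/k)/d}$. Apply Lemma 2 with $K=A_1$, all $b_l=b$, $u_*=\mu^{1/2}$ and $M>\max(k,d/\beta_*)$. Put
$$\lambda=c_1b^{\beta_*},\qquad w=b^{\alpha_1/\alpha_2},\qquad t_l=\tau/3+lw\quad(0\le l\le k+1).$$
Set $S(\cdot,t_0)=\mu$ and, for $1\le l\le k+1$,
$$S(\cdot,t_l)=\mu\exp\Big\{-\lambda\Big(k+l-1+\omega+\sum_{j=l}^k\eta_j\Big)\Big\}.$$
The increments $p_l=S(\cdot,t_l)-S(\cdot,t_{l+1})$, $0\le l\le k$, are nonnegative and $O(\lambda)$. Their sum does not depend on $x$. On $A$, define
$$F(x,y)=(1-\mu)\Phi(y/t_0)+\sum_{l=0}^kp_l(x)\,\Phi\big((y-t_l)/w\big),$$
and spread the remaining mass uniformly on $[\tau,\tau+1]$.

Let $C$ take values in $\{t_1,\dots,t_k,\infty\}$, with $\bar G(\cdot,t_l)=\mu^{l+1}u_l/S(\cdot,t_l)$. For large $n$, these values are less than $1$ and decrease in $l$. Assumption [A2] holds when $\mu$ is close to $1$.

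We now check [A3]. The first term of $F$ has Besov norm $O(1-\mu)$. Call the second term $F_1$. It is $O(\lambda)$, and it depends on $x$ only for $y\in[t_0,t_{k+1}]$. Note that $\lambda w^{1/2}=c_1b^{\alpha_1}=c_1w^{\alpha_2}$. Hence, for $i\le d$,
$$\|\Delta^r_{i,z}F_1\|\lesssim\lambda w^{1/2}\min\big(1,(z/b)^r\big)\le c_1z^{\alpha_1}.$$
The $r$th difference of $\Phi(\cdot/w)$ is $O(\min(1,(z/w)^r))$, and is supported on an interval of length $w+rz$. Since $1/2<\alpha_2<r$,
$$\|\Delta^r_{d+1,z}F_1\|\lesssim\lambda w^{1/2}\min\big((z/w)^r,(z/w)^{1/2}\big)\le c_1z^{\alpha_2}.$$
So the laws belong to $\mathcal P$ when $1-\mu$ and $c_1$ are small.

As before, $(Z,\delta)$ can be replaced by the interval of death or the date of censoring. The probabilities of these outcomes are differences of constants and of the functions
$$\mathbb P(Z\ge t_1\mid X=\cdot)=\mu e^{-\lambda k}e^{-\lambda(\omega+\sum_l\eta_l)},$$
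$$\mathbb P(Z>t_l\mid X=\cdot)=\mu^{l+1}u_l,\qquad \mathbb P(Z\ge t_{l+1}\mid X=\cdot)=\mu^{l+1}e^{-\lambda}u_le^{\lambda\eta_l}\qquad(1\le l\le k).$$
These are bounded multiples of the functions (4).

Form the connected components as in Section 5.2. With probability $1-O(n(nb^d)^k)=1-O(1/n)$, every component has at most $k$ points, and so has no witness. By Lemma 2, the total variation distance between the two mixture laws of the sample is $O(1/n+n\lambda^M)=o(1)$.

On $A_1\times[2\tau/3,\tau]$, $F$ is the constant $1-\mu e^{-\lambda(2k+\omega)}$. Its two values differ by an amount of order $\lambda$. Le Cam's two-point inequality, applied to the two mixtures, gives
$$\mathcal R_n(\mathcal P)\gtrsim\lambda^2\asymp n^{-2\beta_*(1+2/k)/d}.$$
Since $k$ is arbitrary, the proof is complete. $\square$

### 5.6. Proof of Lemma 1

Whitney's inequality in averaged form (DeVore and Lorentz (1993), Chapter 6) states that, for an interval $I$,
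$$\inf_{\deg P<r}\int_I(g-P)^2\lesssim\frac1{|I|}\int_0^{|I|/r}\int_{\{x:\ x,\,x+rz\in I\}}|\Delta^r_zg(x)|^2\,dx\,dz .$$
Apply it in one coordinate, sum over intervals of length $\ell$, and integrate in the other coordinates. The piecewise polynomial projection in that coordinate then has error $O(\ell^{\alpha_1})$, or $O(\ell^{\alpha_2})$ for the time coordinate. The error of a product of these projections is at most the sum of their errors. This proves the first claim.

Let $P_j$ be the product projection with mesh $2^{-j}$ in $x$ and mesh $(\tau-a)2^{-\lceil j\alpha_1/\alpha_2\rceil}$ in $y$. The ranges of the $P_j$ are nested, and $\|F-P_jF\|_A\lesssim2^{-j\alpha_1}$. Thus $F=\sum_{j\ge0}F_j$, where $F_j$ lies in the range of $P_j$ and $\|F_j\|_A\lesssim2^{-j\alpha_1}$.

Equivalence of norms on polynomials, used in $x$ and then in $y$, gives
$$\Omega_2(F_j,b)\lesssim\min(1,2^jb)\,\|F_j\|_A,\qquad \Omega_\infty(F_j,b)\lesssim2^{j\alpha_1/(2\alpha_2)}\,\Omega_2(F_j,b).$$
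The same equivalence shows that the series converges in $L^2(A_1;L^q(A_2))$ when $s_q>0$. Consequently
$$\Omega_q(F,b)\lesssim\sum_{j\ge0}\min(1,2^jb)\,2^{-js_q}.$$
This sum is $O(b^{\min(s_q,1)})$ if $s_q\ne1$, and $O(b\log(2/b))$ if $s_q=1$. $\square$
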